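# Linear and Semidefinite Programs for the Densest Hemisphere Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $d$, Johnson and Preparata find a hemisphere containing the most of $n$ given points of $\mathbb R^d$ by comparing $O(n^{d-1})$ candidates. We ask whether a convex program, tailored to the point set, can be smaller than this list. The program must admit every hemisphere as a feasible solution, and must give the optimum for every subset of the points, the subset entering only through the objective. For fixed $d\ge3$ and points in general position we prove, with no complexity hypothesis, that in the worst case:

(i) the smallest such linear program has $\Theta(n^{d-1})$ inequalities, and $\Theta(n+(n/\Delta)^{d-1})$ if an additive error $\Delta$ is allowed, $1\le\Delta\le n$;

(ii) the smallest such semidefinite program has order $n^{d-1}$ up to a polylogarithmic factor.

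These are bounds on the size of formulations, not on the running time of arbitrary algorithms.

## 1. Introduction

Let $K$ be a set of $n$ nonzero vectors of $\mathbb R^d$, regarded as points of the unit sphere. A *densest hemisphere* is one containing as many of them as possible. Johnson and Preparata [1] proved that finding one is NP-hard when $d$ varies. For fixed $d$ they gave an $O(n^{d-1}\log n)$ algorithm, which also handles weighted points. For $d\ge3$ the logarithm can be removed by constructing an arrangement [2]. Our subject is the exponent $d-1$.

The evidence that this exponent is necessary has been of two kinds. The first is conditional. For $d=3$ it came from the 3SUM hypothesis [3], which has now been refuted [4], and for general $d$ Munteanu, Omlor and Phillips [5] derive it from the affine degeneracy conjecture. The second, also in [5], is an $\Omega(n^{d-1})$ bound for algorithms that learn about the points only through sidedness tests. That bound says nothing once the positions of the points are known.

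We grant complete knowledge of the positions. In the application described in [1], this means that the opinions of the electorate are known and only the turnout is not. We ask for the smallest convex program which, given the turnout, finds the largest support that a platform can obtain.

Throughout, $d\ge3$ is fixed, $n\ge d$, and implied constants depend only on $d$. We take $K$ in *general position*: any $d$ of its points are linearly independent. Let $\mathcal H$ be the family of sets $\{P\in K:P\cdot y>0\}$ with $y\ne0$. Points on the boundary of a hemisphere can then be moved to either side independently by perturbing $y$, so closed hemispheres give the same family. For $J\subseteq K$ put
$$\operatorname{opt}(J)=\max_{H\in\mathcal H}|J\cap H|.$$
We use the standard model originating with Yannakakis [6].

**FORMULATION WITH ERROR $\Delta$:** A convex set $R\subseteq\mathbb R^K$ which contains the incidence vector $\mathbf 1_H$ of every $H\in\mathcal H$ and satisfies
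$$\sum_{P\in J}u_P\le\operatorname{opt}(J)+\Delta\qquad\text{for all }u\in R\text{ and }J\subseteq K.$$

The formulation is *linear of size $r$* if $R$ is an affine image of a polyhedron defined by $r$ inequalities, with any number of variables and equations. It is *semidefinite of size $r$* if $R$ is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. The coefficients may be arbitrary real numbers depending on $K$.

**Theorem 1.** *Fix $d\ge3$, and let $n\ge d$ and $1\le\Delta\le n$ be integers.*

*(a) Every set of $n$ points in general position in $\mathbb R^d$ has a linear formulation with error $0$ of size $O(n^{d-1})$, and one with error $\Delta$ of size $O(n+(n/\Delta)^{d-1})$.*

*(b) For some set of $n$ points in general position in $\mathbb Q^d$, every linear formulation with error $\Delta$ has size $\Omega(n+(n/\Delta)^{d-1})$.*

**Theorem 2.** *Let $d,n,\Delta$ be as in Theorem 1. For some set of $n$ points in general position in $\mathbb Q^d$, every semidefinite formulation with error $\Delta$ has size*
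$$\Omega\!\left(\frac{(n/\Delta)^{d-1}}{(\log(2n/\Delta))^{3d^2}}\right).$$

Taking $\Delta=1$, we see that listing all hemispheres is, in the worst case, optimal among linear programs to within a constant factor. Section 3 derives the same conclusion for dynamic programs built from sums and maxima.

These bounds do not follow from counting hemispheres. All sets in general position have the same number $\Theta(n^{d-1})$ of hemisphere subsets. Yet for the points $(1,i,\dots,i^{d-1})$, $1\le i\le n$, these subsets are the binary strings with at most $d-1$ alternations. They are described by the paths in an acyclic network with $O(dn)$ arcs, which gives an exact linear formulation of size $O(n)$.

We know of no earlier superlinear bound on formulations of this problem in fixed dimension. The closest result is that of Kwan, Sauermann and Zhao [7], who construct other polytopes, with at most $N$ vertices and dimension $N^{o(1)}$, whose linear formulations have size $N^{1-o(1)}$. Our linear bound builds on the junta method of Chan, Lee, Raghavendra and Steurer [8]. Our semidefinite bound adapts the low-degree method of Lee, Raghavendra and Steurer [9]. Exponential bounds for other problems have recently been obtained in [10] and, by means of bounded independence, in [11]. Here the difficulty is that we can afford no loss in the exponent, and in Theorem 1 not even a logarithm. Claims 5 and 6 are what make this possible.

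Section 2 constructs the point sets, and Sections 3 and 4 prove the two theorems.

## 2. A hard set of points

In this section we construct a set $K$ and show that any formulation for it yields a factorization of an explicit matrix.

Put $D=d-1\ge2$. Let $k\ge2$ be an integer and $p>k$ a prime, both to be chosen later. Let
$$X=\{0,\dots,p-1\}^D,\qquad N=|X|=p^D,\qquad E=\{1,\dots,k\}\times\mathbb F_p .$$
For $\xi=(\xi_0,\dots,\xi_{D-1})\in\mathbb R^D$ write $\xi(j)=\sum_i\xi_ij^i$. With each $x\in X$ associate the $k$-element set
$$S_x=\{(j,\;x(j)\bmod p):1\le j\le k\}\subseteq E.$$
These sets form the polynomial design of Nisan and Wigderson [12].

**Claim 1.** *For every $U\subseteq E$, at most $|U|^D$ elements $x\in X$ satisfy $|S_x\cap U|\ge D$.*

A polynomial of degree less than $D$ over $\mathbb F_p$ is determined by $D$ of its values. Hence any $D$ elements of $U$ lie in at most one $S_x$. □

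Call $Z\subseteq E$ *admissible* if it contains none of the sets $S_x$. Define
$$M(Z,x)=|S_x\setminus Z|-\tfrac12 .$$
By *the matrix $M$* we mean this function restricted to admissible $Z$. Its entries lie between $\frac12$ and $k$. Matrices of this form were studied by Hrubeš [13].

We now realize $M$ on the sphere. Encoding conditions by thin slabs is a familiar device in geometric reductions; compare [3, 5] and, for arithmetic progressions in the plane, [14]. Represent the slab $\{\xi\in\mathbb R^D:|a\cdot\xi-v|\le\eta\}$, where $\eta>0$, by the *pair* of points
$$(a,\ \eta-v),\qquad(-a,\ \eta+v)$$
of $\mathbb R^d$. The closed hemisphere with axis $(\xi,1)$ contains both points if $\xi$ lies in the slab, and exactly one of them otherwise.

Let $L=2\Delta$ and $b=1+k+\dots+k^{D-1}$. For the moment we allow repeated points, and we form three multisets.

The multiset $A$ has $L$ copies of the pair for each slab
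$$|\xi(j)-v|\le\tfrac13,\qquad 1\le j\le k,\quad v\in\{0,\dots,bp-1\}.$$
We give these points the label $(j,v\bmod p)\in E$.

The multiset $B$ has $kL$ copies of the pair for each slab
$$|\xi_i-v|\le\tfrac1{3b},\qquad 0\le i<D,\quad v\in\{0,\dots,p-1\}.$$

The multiset $C$ has $|A|+|B|$ copies of each of the $2D$ points $(\pm e_i,p)$, where $e_0,\dots,e_{D-1}$ are the unit vectors of $\mathbb R^D$.

Since $D\le b\le2k^{D-1}$, the total number of points is
$$(2D+1)\cdot2Lkp(b+D)\le32\,d\,\Delta\,k^Dp. \tag{1}$$

For $Z\subseteq E$, let $J_Z$ consist of $B$, $C$, and the points of $A$ whose labels are in $Z$. Put
$$c_Z=|C|+(\text{number of pairs in }J_Z)+DkL .$$
For $x\in X$, let $H_x$ be the set of points having positive inner product with $(x,1)$.

**Claim 2.** *No point is orthogonal to $(x,1)$, and $|J_Z\cap H_x|=c_Z+L|Z\cap S_x|$.*

The point $x$ is on the boundary of no slab, and $p\pm x_i>0$ for all $i$. It lies in one slab of $B$ for each $i$. For each $j$ it lies in just the slab of $A$ with $v=x(j)$. □

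**Claim 3.** *If $Z$ is admissible, no closed hemisphere contains more than $c_Z+L(k-1)$ points of $J_Z$.*

Let the axis be $(\xi,\tau)\ne0$. If $\tau\le0$, one of the numbers $p\tau\pm\xi_i$ is negative. The hemisphere then misses $|A|+|B|$ points of $C$, so it contains at most $|C|\le c_Z$ points.

We may therefore take $\tau=1$. The count is at most $c_Z-DkL$ plus the number of pairs in $J_Z$ whose slabs contain $\xi$. Distinct slabs of $A$ with the same $j$ are disjoint, as are distinct slabs of $B$ with the same $i$. If for some $i$ the point $\xi$ lies in no slab of $B$, the number of such pairs is at most $(D-1)kL+kL$. The count is then at most $c_Z$.

Otherwise there is $x\in X$ with $|\xi_i-x_i|\le1/(3b)$ for all $i$. Then $|\xi(j)-x(j)|\le\frac13$, so a slab of $A$ containing $\xi$ must have $v=x(j)$. The count is at most $c_Z+L|Z\cap S_x|$, and $|Z\cap S_x|\le k-1$. □

Suppose that $n$ is at least the right side of (1). Add further nonzero points, belonging to no $J_Z$, to make $n$ in all. Then perturb all points to distinct rational points in general position. This is the set $K$.

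A small enough perturbation preserves the counts in Claim 2, since the relevant inner products are nonzero. It also preserves Claim 3. Indeed, a nonempty subfamily $J$ lies in no closed hemisphere exactly when
$$\max_{|y|=1}\ \min_{P\in J}\ P\cdot y<0.$$
This is an open condition, and there are finitely many subfamilies.

A *nonnegative factorization of size $r$* of $M$ is an identity $M(Z,x)=\sum_{i=1}^rq_i(Z)\alpha_i(x)$ with all factors nonnegative. A *semidefinite factorization of size $r$* is an identity $M(Z,x)=\operatorname{tr}(F_ZV_x)$ with positive semidefinite $r\times r$ matrices. The next claim is the usual factorization argument [6, 15].

**Claim 4.** *A linear (semidefinite) formulation for $K$ with error $\Delta$ and size $r$ gives a nonnegative (semidefinite) factorization of $M$ of size at most $r+1$.*

For admissible $Z$, Claim 3 shows that the affine function
$$f_Z(u)=c_Z+L(k-1)+\Delta-\sum_{P\in J_Z}u_P$$
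is nonnegative on $R$. By Claim 2, $f_Z(\mathbf 1_{H_x})=L\,M(Z,x)$. Pull $f_Z$ back to the set of which $R$ is an image.

In the linear case, Farkas' lemma writes the pullback as a nonnegative constant plus a nonnegative combination of the $r$ slacks. In the semidefinite case, first restrict to the range of a feasible matrix of largest rank, so that some feasible matrix is positive definite. Strong duality then writes the pullback, at feasible matrices $V$, as $a+\operatorname{tr}(FV)$ with $a\ge0$ and $F\succeq0$.

In both cases, evaluate at a fixed preimage of each $\mathbf 1_{H_x}$. The constant requires one extra term or one extra diagonal entry. □

## 3. Linear programs for densest hemispheres

We begin with Theorem 1(a). The convex hull of the $O(n^{d-1})$ vectors $\mathbf 1_H$ is a formulation with error $0$, using one nonnegative variable for each vector.

For error $\Delta$ we use the cutting theorem [16]. Given at most $n$ hyperplanes in $\mathbb R^D$ and $1\le\Delta\le n$, the space can be covered by $O((n/\Delta)^D)$ possibly unbounded simplices, the interior of each meeting at most $\Delta$ of the hyperplanes. Apply this to the hyperplanes $P\cdot y=0$ within each of the two affine spaces $y_d=\pm1$.

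For a simplex $\sigma$, let $I_\sigma$ be the set of $P\in K$ with $P\cdot y>0$ for some interior point $y$ of $\sigma$. Every $H\in\mathcal H$ arises from an open cone of axes, so it is contained in some $I_\sigma$. Conversely, each $I_\sigma$ exceeds some member of $\mathcal H$ by at most $\Delta$ points. Hence
$$R=\Big\{\sum_\sigma\lambda_\sigma\mathbf 1_{I_\sigma}-s:\ \lambda\ge0,\ \sum_\sigma\lambda_\sigma=1,\ s\in\mathbb R^K_{\ge0}\Big\}$$
has error $\Delta$ and the required size. This proves part (a).

The term $n$ in part (b) is needed for every $K$ in general position. For each $P\in K$, two members of $\mathcal H$ differ only in $P$, so the vectors $\mathbf 1_H$ affinely span $\mathbb R^K$. The $n$ functions $1+\Delta-u_P$ are thus linearly independent on these vectors, and they are nonnegative on $R$. Factoring their values as in Claim 4 gives $r+1\ge n$.

For the main term we shall prove that, for a suitable constant $k$, every nonnegative factorization of $M$ has size $\Omega(N)$. The proof needs a random admissible set. If elements were chosen independently with constant probability, a set $S_x$ would almost always appear unless $k$ grew with $p$, and by (1) this would cost an unbounded factor. We use instead a set with limited independence which is admissible for an algebraic reason. For the rest of this section put
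$$t=2D(D-1),\qquad k=2D^3 .$$

**Claim 5.** *There is a random set $Z\subseteq E$, always admissible, such that any $t$ of the events $e\in Z$ are independent and all have the same probability $\rho\ge1/(2k)$.*

Choose $Q$ uniformly among the polynomials over $\mathbb F_p$ in two variables of total degree at most $t-1$. Its values at any $t$ distinct points are independent and uniform. Indeed, a product of $t-1$ linear polynomials can vanish at all but a prescribed one of these points, so the evaluation map is onto.

For $x\in X$, the polynomial $j\mapsto Q(j,x(j))$ has degree at most $(t-1)(D-1)\le k-2$. Its finite difference of order $k-1$ therefore vanishes:
$$\sum_{j=1}^k\lambda_j\,Q(j,x(j))=0,\qquad\lambda_j=(-1)^j\binom{k-1}{j-1}.$$
Each $\lambda_j$ is nonzero in $\mathbb F_p$, since $p>k$. For $e=(j,v)$ put $\theta_e=\lambda_jQ(j,v)$ if $j>1$, and $\theta_e=\lambda_1Q(1,v)-1$ if $j=1$. Any $t$ of the $\theta_e$ are independent and uniform, and
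$$\sum_{e\in S_x}\theta_e=-1\quad\text{in }\mathbb F_p,\text{ for every }x\in X.$$

Let $Z$ be the set of $e$ with $\theta_e\in\{0,1,\dots,\lfloor p/k\rfloor-1\}$. A sum of $k$ integers in this range lies between $0$ and $p-k$, so it is not congruent to $-1$. Thus $Z$ is admissible, and $\rho=\lfloor p/k\rfloor/p\ge1/(2k)$. □

Expectations in this section refer to this $Z$. Define
$$\varphi_e=\frac{\mathbf 1[e\in Z]}{\rho}-1,\qquad\varphi_T=\prod_{e\in T}\varphi_e,\qquad\Psi_x=\sum_{T\subseteq S_x,\ |T|<D}\varphi_T .$$
Then $\mathbb E\varphi_e=0$, $1+\varphi_e\ge0$ and $|\varphi_e|\le2k$. In particular $|\Psi_x|\le c_1$ for a constant $c_1$. The function $\Psi_x$ is a truncated likelihood ratio, as in the pseudo-calibration method [17]. It imitates conditioning on the impossible event $S_x\subseteq Z$.

By independence, $\mathbb E\Psi_x=1$. For $e\in S_x$, only $T=\emptyset$ and $T=\{e\}$ contribute to $\mathbb E[\Psi_x\mathbf 1[e\in Z]]$, which therefore equals $\rho+(1-\rho)=1$. Consequently
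$$\mathbb E[\Psi_x\,M(Z,x)]=-\tfrac12 . \tag{2}$$
We show next that one term of a factorization can account for this negative value at only a few $x$.

**Claim 6.** *Let $q=q(Z)$ satisfy $0\le q\le\mu$ and $\mathbb Eq=1$. Then $\mathbb E[q\Psi_x]<-1/(4k)$ for at most $c_2\mu$ elements $x\in X$, where $c_2$ depends only on $d$.*

For $T\subseteq E$ with $|T|<D$ put $a_T=\mathbb E[q\varphi_T]$. Let
$$f(\varphi)=\sum_{|T|<D}a_T\varphi_T,\qquad\sigma^2=\sum_{|T|<D}a_T^2=\mathbb E[qf].$$
We first show that
$$(\mathbb Ef^{2D})^{1/(2D)}\le c_3\,\sigma,\qquad c_3=\big(2k\sqrt{2D-1}\big)^{D-1}. \tag{3}$$
Each term in the expansion of $f^{2D}$ involves at most $t$ of the $\varphi_e$. In proving (3) we may therefore take all the $\varphi_e$ to be independent. Given $\varphi$, draw independent signs $\varepsilon_e$ with means $\varphi_e/(2k)$. Unconditionally these signs are independent and uniform, and multilinearity gives $f(\varphi)=\mathbb E[f(2k\varepsilon)\mid\varphi]$.

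Bonami's inequality [18, Theorem 9.21] says that $\|g\|_s\le(s-1)^{h/2}\|g\|_2$ for $s\ge2$ and every polynomial $g$ of degree at most $h$ in independent uniform signs. Together with Jensen's inequality it yields
$$\|f(\varphi)\|_{2D}\le\|f(2k\varepsilon)\|_{2D}\le(2D-1)^{(D-1)/2}(2k)^{D-1}\sigma,$$
which is (3).

Return to the original distribution. Since $q$ is a probability density,
$$\sigma^2=\mathbb E[qf]\le\big(\mathbb E[qf^{2D}]\big)^{1/(2D)}\le\mu^{1/(2D)}c_3\,\sigma .$$
Thus $\sigma^2\le c_3^2\mu^{1/D}$. Put $\delta=1/(4k^{D+1})$, and let $U$ be the union of all $T$ with $|a_T|>\delta$. Then
$$|U|\le D\sigma^2/\delta^2=O(\mu^{1/D}).$$
By Claim 1, all but $O(\mu)$ elements $x$ have $|S_x\cap U|<D$.

For such an $x$, every subset of $S_x\cap U$ occurs in the sum defining $\Psi_x$. These subsets contribute
$$\mathbb E\Big[q\prod_{e\in S_x\cap U}(1+\varphi_e)\Big]\ge0$$
to $\mathbb E[q\Psi_x]$. There are at most $k^D$ other terms, each at least $-\delta$. Hence $\mathbb E[q\Psi_x]\ge-1/(4k)$. □

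**Claim 7.** *Every nonnegative factorization of $M$ has size $\Omega(N)$.*

We argue as in the hyperplane separation bound (see [19]). Let $M(Z,x)=\sum_{i=1}^rq_i(Z)\alpha_i(x)$. Discard the terms for which $q_i=0$ with probability one, and rescale the others so that $\mathbb Eq_i=1$. Let $\mu_i$ be the largest value of the random variable $q_i$. Since $M\le k$,
$$\sum_i\alpha_i(x)\le k,\qquad\alpha_i(x)\le k/\mu_i .$$

Let $X_i$ be the exceptional set that Claim 6 gives for $q_i$. By (2), for every $x$,
$$\frac12=-\sum_i\alpha_i(x)\,\mathbb E[q_i\Psi_x]\le\frac14+\sum_{i:\ x\in X_i}\frac{kc_1}{\mu_i}.$$
Sum over $x$ and use $|X_i|\le c_2\mu_i$. The numbers $\mu_i$ cancel, leaving $N/4\le kc_1c_2\,r$. □

If $n/\Delta$ is below a suitable constant, Theorem 1(b) follows from $r+1\ge n$. Otherwise, Bertrand's postulate gives a prime $p>k$ of order $n/\Delta$ for which the right side of (1) is at most $n$. Claims 4 and 7 give $r+1=\Omega((n/\Delta)^D)$. This completes the proof of Theorem 1.

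The result also limits the algorithm of [1] directly. Fix $K$ and regard weights $w_P\ge0$ as the input. A *max-program* is a fixed sequence of steps, each of which forms one of the following:

1. an arbitrary affine function of the weights;
2. a nonnegative linear combination of earlier results;
3. the maximum of two earlier results.

For fixed $K$, the weighted algorithm of [1] evaluates $O(n^{d-1})$ linear forms and takes the largest. It thus amounts to a max-program with $O(n^{d-1})$ maxima.

**Corollary.** *Fix $d\ge3$. For all large $n$ there is a set of $n$ points in general position in $\mathbb Q^d$ such that every max-program computing $\max_{H\in\mathcal H}\sum_{P\in H}w_P$ for all $w\ge0$ takes $\Omega(n^{d-1})$ maxima.*

*Proof.* We use the standard passage from such programs to polyhedra (compare [20, 21]). Take the set above with $\Delta=1$, and a program with $g$ maxima. Replace each maximum by a variable constrained to be at least both operands. With the conditions $w\ge0$, this defines a polyhedron by $2g+n$ inequalities.

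By induction, every result is at least its true value throughout this polyhedron. So for each $x$, the output minus $\sum_{P\in H_x}w_P$ is a nonnegative affine function on it. Apply Farkas' lemma, and evaluate at the true run of the program on $w=\mathbf 1_{J_Z}$. We obtain a nonnegative factorization of $\operatorname{opt}(J_Z)-|J_Z\cap H_x|$ of size $2g+n+1$.

Adding the single term $c_Z+L(k-\frac12)-\operatorname{opt}(J_Z)$, which is nonnegative by Claim 3, gives $L\,M$. Hence $2g+n+2=\Omega(n^{d-1})$ by Claim 7. □

## 4. A lower bound for semidefinite programs

The formulations constructed for Theorem 1(a) are also semidefinite formulations of the same size, using diagonal matrices. We now prove Theorem 2. Since logarithmic losses are allowed here, we can use a fully independent random set.

We may assume that $n/\Delta$ exceeds a large constant, as the assertion is otherwise trivial. Put
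$$k=\lceil2D\log_2(n/\Delta)\rceil,\qquad\Lambda=k^{2D-2}.$$
Choose a prime $p$ between $n/(64d\Delta k^D)$ and $n/(32d\Delta k^D)$, and construct $K$ as in Section 2. Then
$$p>k,\qquad2^k\ge N^2,\qquad N\ge4k\Lambda .$$

Let $Z$ be a uniformly random subset of $E$. It fails to be admissible with probability at most $N2^{-k}\le1/N$. The variables $\varphi_e=2\cdot\mathbf 1[e\in Z]-1$ are now independent uniform signs, and their products $\varphi_T$ are orthonormal. We truncate at twice the previous degree:
$$\Psi_x=\sum_{T\subseteq S_x,\ |T|\le2D-2}\varphi_T,\qquad|\Psi_x|\le\Lambda .$$
The calculation giving (2) is unchanged. Since $|M(Z,x)|\le k$ for all $Z$,
$$\mathbb E\big[\mathbf 1[Z\text{ admissible}]\,\Psi_x\,M(Z,x)\big]\le-\tfrac12+k\Lambda/N\le-\tfrac14 . \tag{4}$$

Suppose that $M$ has a semidefinite factorization. Compress all its matrices to the range of $\sum_xV_x$, which does not increase the size, and call the resulting size $r$. After a change of basis and a rescaling we may assume that
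$$M(Z,x)=N\operatorname{tr}(F_ZV_x),\qquad\sum_xV_x=I .$$
Summing over $x$ gives $\operatorname{tr}F_Z\le k$. Put $F_Z=0$ for inadmissible $Z$.

The set $X'=\{x:\operatorname{tr}V_x\le2r/N\}$ has at least $N/2$ elements. Consider the random symmetric matrix
$$W=\sum_{x\in X'}\Psi_xV_x,\qquad-\Lambda I\preceq W\preceq\Lambda I,$$
and let $\nu=\max\{0,-\lambda_{\min}(W)\}$. The next two claims show that $W$ has appreciably negative eigenvalues, and that for small $r$ polynomials of low degree cannot detect them.

**Claim 8.** $\mathbb E\nu\ge1/(8k)$.

By (4), $\mathbb E\operatorname{tr}(F_ZW)\le-|X'|/(4N)\le-\frac18$. On the other hand, $\operatorname{tr}(F_ZW)\ge-\nu\operatorname{tr}F_Z\ge-k\nu$. □

**Claim 9.** *Let $G$ be a symmetric $r\times r$ matrix whose entries are polynomials of degree at most $\ell$ in the $\varphi_e$. Then*
$$\mathbb E\operatorname{tr}(WG^2)\ge-\beta\,\mathbb E\operatorname{tr}G^2,\qquad\beta=2\Lambda\sqrt{2r\ell^D/N}.$$

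Write $G=\sum_{|U|\le\ell}G_U\varphi_U$. For $x\in X'$ split $G=G_x^{\rm lo}+G_x^{\rm hi}$, where $G_x^{\rm hi}$ collects the terms with $|U\cap S_x|\ge D$. With $\|\cdot\|$ denoting the Frobenius norm, put
$$g_x^2=\mathbb E\|GV_x^{1/2}\|^2,\qquad h_x^2=\mathbb E\|G_x^{\rm hi}V_x^{1/2}\|^2 .$$

The function $\Phi_x=\|G_x^{\rm lo}V_x^{1/2}\|^2$ is nonnegative for every $Z\subseteq E$. Each of its monomials $\varphi_U$ has $|U\cap S_x|\le2D-2$. For such a monomial, both $\mathbb E[\Psi_x\varphi_U]$ and $\mathbb E[\varphi_U\mid S_x\subseteq Z]$ equal $1$ if $U\subseteq S_x$, and $0$ otherwise. Therefore
$$\mathbb E[\Psi_x\Phi_x]=\mathbb E[\Phi_x\mid S_x\subseteq Z]\ge0 .$$

Orthogonality gives $\mathbb E\Phi_x\le g_x^2$. By the triangle and Cauchy–Schwarz inequalities,
$$\mathbb E\,\big|\,\|GV_x^{1/2}\|^2-\Phi_x\big|\le\mathbb E\Big[\|G_x^{\rm hi}V_x^{1/2}\|\,\big(\|GV_x^{1/2}\|+\Phi_x^{1/2}\big)\Big]\le2h_xg_x .$$
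It follows that
$$\mathbb E\operatorname{tr}(WG^2)=\sum_{x\in X'}\mathbb E\big[\Psi_x\|GV_x^{1/2}\|^2\big]\ge-2\Lambda\Big(\sum_{x\in X'}h_x^2\Big)^{1/2}\Big(\sum_{x\in X'}g_x^2\Big)^{1/2}.$$

Since $\sum_{x\in X'}V_x\preceq I$, we have $\sum g_x^2\le\mathbb E\operatorname{tr}G^2$. Since $V_x\preceq(2r/N)I$ for $x\in X'$, Claim 1 gives
$$\sum_{x\in X'}h_x^2\le\frac{2r}N\sum_U\|G_U\|^2\,\big|\{x:|U\cap S_x|\ge D\}\big|\le\frac{2r\ell^D}N\,\mathbb E\operatorname{tr}G^2 .$$
The claim follows. □

**Claim 10.** $r=\Omega\big(N/k^{2D^2+4D-2}\big)$.

Let $Y=I-W/\Lambda\succeq0$ and $m_j=\mathbb E\operatorname{tr}Y^j$. Put $s=16k^2\Lambda$, and apply Claim 9 to $G=Y^s$, with $\ell=(2D-2)s=O(k^{2D})$. As $W=\Lambda(I-Y)$, we get
$$m_{2s+1}\le(1+\beta/\Lambda)\,m_{2s}.$$
The numbers $m_j/r$ are the moments of a nonnegative random variable, namely a random eigenvalue of $Y$. Hence $(m_{2s}/r)^{1+1/(2s)}\le m_{2s+1}/r$, and so
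$$m_{2s}\le r\,(1+\beta/\Lambda)^{2s}.$$

For every $Z$ we have $(1+\nu/\Lambda)^{2s}\le1+\operatorname{tr}Y^{2s}$. Put $\gamma=1/(16k\Lambda)$. Claim 8 and Jensen's inequality give
$$(1+2\gamma)^{2s}\le1+m_{2s}\le2r\,(1+\beta/\Lambda)^{2s}.$$

If $\beta\le1/(16k)$, that is, $\beta/\Lambda\le\gamma$, then
$$2r\ge\Big(\frac{1+2\gamma}{1+\gamma}\Big)^{2s}\ge(1+\gamma/2)^{2s}\ge2^{\gamma s}=2^k\ge N^2,$$
which is more than we need. If $\beta>1/(16k)$, the definition of $\beta$ gives
$$r>\frac{N}{2048\,k^2\Lambda^2\ell^D},$$
and the denominator is $O(k^{2D^2+4D-2})$. □

Finally, $N=\Omega((n/\Delta)^D/k^{D^2})$ and $3D^2+4D-2\le3d^2$. Claims 4 and 10 now prove Theorem 2.

## 5. Closing remarks

For every fixed $d\ge3$, the exponent $d-1$ of [1] cannot be lowered, in the worst case, by linear formulations, semidefinite formulations or max-programs. This holds even though unlimited effort may be spent on the point set in advance. For points in general position, the halfspace (Tukey) depth of the origin in $J$ is $|J|-\operatorname{opt}(J)$. The substitution $u\mapsto\mathbf 1-u$ therefore carries both theorems over to the minimization problem that defines this depth.

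The restrictions of the models should be kept in mind. The constraints of a formulation may depend on $K$ but not on $J$, and a max-program may not subtract the result of a maximum. We prove no lower bound for the random access machine.

Two questions remain open. The first is whether some logarithmic factor in Theorem 2 is necessary, or at least whether every $K$ has an exact semidefinite formulation of size $o(n^{d-1})$. The second concerns typical points. The moment curve has a linear formulation of size $O(n)$, while our sets require $\Omega(n^{d-1})$. Where in this range do $n$ independent uniform points of the sphere lie?
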